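# Decision Trees for Entity Identification with Priced Branches: The Exact Approximation Threshold

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study decision trees that identify one of $N$ weighted entities when a test with $d$ possible answers has price $g(d)$. The main example is $g(d)=\lceil\log d\rceil$, the number of bits in a fixed-length encoding of the answer. Chakaravarthy et al. asked whether identification with $K$-valued attributes is NP-hard to approximate within $\Omega(\log K\log N)$. When only the number of tests counts, it is not, unless P = NP. We show that it is when bits are counted, and that the threshold for each fixed $K$ is $\lceil\log K\rceil\ln N$. For unrestricted tables the threshold is $\frac12\log N\ln N$.

More generally, let $g$ be nondecreasing and efficiently computable, with $g(2)=1$ and $g(d^2)=O(g(d))$. Put $H_g(N)=\int_1^N g(\lceil x\rceil)\,dx/x$. For every fixed $\epsilon>0$ and large $N$, the ratio $(1+\epsilon)H_g(N)$ is achievable in polynomial time, whereas $(1-\epsilon)H_g(N)$ is NP-hard. The algorithm does not need to know $g$. This lower bound uses nonuniform weights. For uniform weights we prove hardness within $(1-\epsilon)g(K)$ for fixed $K$, and within $\Omega(g(N))$ for unrestricted tables.

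**Keywords:** Decision tree, branching factor, approximation threshold, label cover

## 1. INTRODUCTION

A botanist using an identification key answers a series of multiple-choice questions about a specimen. A question with sixteen alternatives takes more work than one with two. A good key lists only the alternatives that remain possible, so the work also depends on when the question is asked.

For example, suppose that attribute $A$ has sixteen values, but only two among the specimens on which a binary attribute $B$ is zero. For such a specimen, asking $A$ and then $B$ can take five bits of answers. The opposite order takes two. We determine how much harder this effect makes the design of a good key.

**Priced Decision Trees: Problem Statement.** We are given a table with $N$ distinct rows, called entities, each having a positive weight. The columns are attributes. A decision tree tests attributes until one entity remains. An entity pays $g(d)$ at each node on its path that has $d$ nonempty branches. The $\mathcal{DT}_g$ problem is to minimize the weighted sum of these payments.

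We write $K$-$\mathcal{DT}_g$ when each attribute has at most $K$ values, and $\mathcal{UDT}_g$ and $K$-$\mathcal{UDT}_g$ when all weights are equal. The *unit price* $g=1$ gives the classical $\mathcal{DT}$ problem. The *bit price* $g(d)=\lceil\log d\rceil$ measures the length of the recorded answers.

**Previous results.** For the unit price, Chakaravarthy, Pandit, Roy, Awasthi and Mohania [1] obtained the ratio $O(r_K\log N)$, where $r_K$ is an inverse Ramsey number. They also proved $\Omega(\log N)$ hardness, and raised the possibility of hardness $\Omega(\log K\log N)$. Later algorithms removed the dependence on $K$ [2, 8, 9]; a simple one has ratio $8\ln N$ [18].

For a general price, these results imply an upper bound of $O(g(K)\log N)$. The only lower bound they imply is the logarithmic one for binary tables.

**Our results.** Call a price *moderate* if $g(d^2)=O(g(d))$. For arbitrary weights, we find the approximation threshold, including its leading constant, for every moderate price. For fixed $K$ we find it for every price.

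The table gives the results for the bit price. Here $K$ and $\epsilon>0$ are fixed and $N$ is large.

| Problem | Approximation ratio | NP-hard ratio |
|---|---|---|
| $K$-$\mathcal{DT}_g$ | $(1+\epsilon)\lceil\log K\rceil\ln N$ | $(1-\epsilon)\lceil\log K\rceil\ln N$ |
| $\mathcal{DT}_g$ | $(\frac12+\epsilon)\log N\ln N$ | $(\frac12-\epsilon)\log N\ln N$ |
| $K$-$\mathcal{UDT}_g$ | $(1+\epsilon)\lceil\log K\rceil\ln N$ | $(1-\epsilon)\lceil\log K\rceil$ |
| $\mathcal{UDT}_g$ | $(\frac12+\epsilon)\log N\ln N$ | $\Omega(\log N)$ |

Other prices give other thresholds. For rational $a>0$, the price $\lceil(\log d)^a\rceil$ gives $\mathcal{DT}_g$ the threshold $(\log N)^a\ln N/(a+1)$.

Our lower bounds add nothing for the unit price, and we do not determine the thresholds for uniform weights.

**Techniques.** The algorithm shrinks the candidate set by a large constant factor in each round. Late rounds are cheaper, because a small set cannot produce many branches. Combining progress in weight with progress in cardinality is an idea of [3, 9]. Searching over the top of an optimal tree appears in [11], and one step of our analysis adapts the analysis of min-sum set cover [7].

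The reduction begins with the heavy entity that [1] uses to encode set cover. We add light entities that give a test many branches until certain labels have been bought, following the minimization form of label cover [4]. These entities must eventually be removed even in a cheap tree, so they might offer a cheap way to lower all prices. We prevent this by spreading them over the set cover universe. They then disappear only as fast as that universe is covered.

**Related Work.** Saettler, Laber and Cicalese [15] let the cost of a test depend on its answer. Szyfelbein and Dereniowski [17] impose precedence constraints on tests. In our model every test is always allowed, and all its answers cost the same. A well-known lower bound of nearly squared-logarithmic size is that for group Steiner tree [10], proved under a quasipolynomial-time assumption. Ours assumes only P $\ne$ NP.

## 2. PRELIMINARIES

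We use $\log$ for the binary logarithm. Let $\mathcal E$ be the set of entities and $w$ the positive integer weight function, with $w(X)=\sum_{x\in X}w(x)$.

An attribute divides a set $X\subseteq\mathcal E$ into nonempty *parts*, one for each value that it takes on $X$. A *partial tree* for $S$ has root $S$. Each internal node is labeled by an attribute that gives it at least two parts, and these parts are its children. A *decision tree* is a partial tree whose leaves are singletons.

A *price* is a nondecreasing, rational-valued function $g$ on $\{2,3,\ldots\}$, computable in polynomial time, with $g(2)=1$. For real $x>1$, put $g(x)=g(\lceil x\rceil)$. If $d(X)$ is the number of children of $X$, define

$$\operatorname{cost}_g(T)=\sum_{X\text{ internal}}w(X)\,g(d(X)),\qquad H_g(N)=\int_1^N g(x)\frac{dx}{x}.$$

The *length* of a partial tree is its cost under the unit price. Let $\mathrm{OPT}(S)$ be the least length of a decision tree for $S$. It is a lower bound on the optimal cost under every price. Restricting an optimal tree to disjoint subsets $X_1,\ldots,X_r$ of $S$ shows that

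$$\sum_i\mathrm{OPT}(X_i)\le \mathrm{OPT}(S).\tag{1}$$

**Proposition 2.1.** *Suppose that $g(d^2)\le c\,g(d)$ for all integers $d\ge2$. Then, for $N\ge2$,*

$$g(N)\le c(\log N)^{\log c},\qquad \frac{g(N)\ln N}{2c}\le H_g(N)\le g(N)\ln N.$$

*Proof.* Induction gives $g(2^{2^j})\le c^j$, and we take $j=\lceil\log\log N\rceil$. For the bounds on $H_g$, note that $g\le g(N)$ on $(1,N]$ and $g\ge g(N)/c$ on $[\sqrt N,N]$. □

On $K$-valued tables, we can replace $g$ by $g_K(d)=g(\min(d,K))$ without changing any cost. For fixed $K$, this price is moderate and

$$H_{g_K}(N)=g(K)\ln N-O(1).\tag{2}$$

## 3. APPROXIMATION ALGORITHM AND ANALYSIS

**Theorem 3.1.** *For every $\epsilon>0$ there are a constant $\gamma$ and a polynomial-time algorithm with the following property. Given a table and its weights, the algorithm returns one decision tree $T$ such that, for every price $g$,*

$$\operatorname{cost}_g(T)\le\bigl((1+\epsilon)H_g(N)+\gamma g(N)\bigr)\mathrm{OPT}(\mathcal E).$$

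For a moderate price, $g(N)=o(H_g(N))$ by Proposition 2.1. Thus the theorem and (2) give all the upper bounds stated in the introduction.

### 3.1 Rounds

Fix an integer $C\ge3$ and put $\gamma=\ln C+2\ln\ln C+23$. Let $S$ be a set of $\nu\ge2$ entities. Relative to $S$, a subset $X$ is

- *large* if $|X|>\max(\nu/C,1)$;
- *finished* if $|X|\le\max(2\nu/C,1)$.

Every set that is not large is finished. A *round* for $S$ is a partial tree whose leaves are all finished.

**Lemma 3.2.** *For fixed $C$, a round of length at most $\gamma\,\mathrm{OPT}(S)$ can be found in polynomial time.*

We derive the theorem first and prove the lemma afterwards.

**Proof of Theorem 3.1.** Build a round for $\mathcal E$, and recurse on each leaf that has at least two entities. Put $\lambda=C/2$.

The sets treated at recursion depth $j$ are disjoint and have at most $N/\lambda^j$ entities each. By (1), their rounds have total length at most $\gamma\,\mathrm{OPT}(\mathcal E)$. Every node in these rounds has price at most $g(N/\lambda^j)$. For $j\ge1$ with $N/\lambda^j\ge2$,

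$$g(N/\lambda^j)\ln\lambda\le\int_{N/\lambda^j}^{N/\lambda^{j-1}}g(x)\frac{dx}{x}.$$

Summing over $j$, we obtain

$$\operatorname{cost}_g(T)\le\gamma\left(g(N)+\frac{H_g(N)}{\ln\lambda}\right)\mathrm{OPT}(\mathcal E).$$

Choose $C$ so large that $\gamma/\ln\lambda\le1+\epsilon$. There are fewer than $N$ rounds, so the running time is polynomial. □

### 3.2 Constructing a Round

Call a large set *thin* if no attribute gives it two large parts.

**Lemma 3.3.** *For a thin set $X$, we can find in polynomial time a partial tree with finished leaves and length at most $(\gamma-2)\mathrm{OPT}(X)$.*

**Proof of Lemma 3.2.** Use the following procedure.

> **Procedure Round($S$)**
>
> For each partial tree for $S$ of depth at most $C$ whose internal nodes are all large:
>
> 1. While some large leaf is not thin, split it by an attribute that gives it two large parts.
> 2. Apply Lemma 3.3 at each remaining large leaf.
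>
> Return the shortest round obtained.

A family of disjoint large sets has fewer than $C$ members. If the table has $m$ attributes, there are therefore at most $(m+1)^{C^2}$ initial trees.

One initial tree is obtained by cutting an optimal tree for $S$ at depth $C$, and earlier at any node that is not large. Its length is at most $\mathrm{OPT}(S)$. Its large leaves all have depth $C$, so their total weight is at most $\mathrm{OPT}(S)/C$.

Each split in Step 1 increases the number of large leaves. Hence there are fewer than $C$ splits, and together they add at most $\mathrm{OPT}(S)$ to the length. By (1), Step 2 adds at most $(\gamma-2)\mathrm{OPT}(S)$. □

**Proof of Lemma 3.3.** For an attribute $a$, let $X_a$ be the union of those parts of $X$ that are not large. When $a$ is tested on $Q\subseteq X$, every part other than $Q\setminus X_a$ is finished.

Start with $Q=X$. At each step, test an attribute $a$ and replace $Q$ by $Q\setminus X_a$. The step adds the old value of $w(Q)$ to the length. Stop as soon as $Q$ is finished.

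In the first $p$ steps, choose $a$ to maximize $w(Q\cap X_a)$. Afterwards, choose it to maximize $|Q\cap X_a|$. Try all $p\in\{0,\ldots,|X|\}$ and keep the shortest result. Each step is a proper split, since an attribute splits a large set $Q\subseteq X$ exactly when $Q\cap X_a\ne\emptyset$.

For the analysis, take an optimal tree for $X$. Its large nodes form a path $Y_0=X,Y_1,\ldots,Y_{k-1}$, with attributes $a_1,\ldots,a_k$. We have $Y_i=Y_{i-1}\setminus X_{a_i}$. Defining $Y_k$ by the same formula gives a set that is not large. Put

$$\Phi=\sum_{j<k}w(Y_j)\le\mathrm{OPT}(X),\qquad \rho=\Phi/k\ge w(Y_k).$$

The sets $X_{a_1},\ldots,X_{a_i}$ cover $X\setminus Y_i$. Consequently, for every $1\le i\le k$, a step that maximizes weight removes at least

$$\frac{w(Q)-w(Y_i)}{i}.\tag{3}$$

We exhibit a good value of $p$ by dividing the run into three periods. Stopping early only improves the bounds.

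*First period: maximize weight until $w(Q)\le2\rho$.* For $\theta\in\{2\rho,4\rho,8\rho,\ldots\}$, let $i_\theta$ count the indices $j<k$ with $w(Y_j)>\theta/2$. Then $w(Y_{i_\theta})\le\theta/2$.

Consider the steps with $\theta<w(Q)\le2\theta$. There are none if $i_\theta=0$. Otherwise, (3) shows that each removes more than $\theta/(2i_\theta)$, so there are at most $2i_\theta$ of them. The length of this period is therefore at most

$$\sum_\theta4\theta i_\theta=4\sum_{j<k}\ \sum_{\theta<2w(Y_j)}\theta\le16\Phi.$$

*Second period: maximize weight for $bk$ further steps, where $b=\lceil\ln\ln C\rceil$.* This adds at most $2\rho bk=2b\Phi$. By (3) with $i=k$, each step multiplies any positive excess $w(Q)-\rho$ by at most $1-1/k$. At the end,

$$w(Q)\le(1+1/\ln C)\rho.$$

*Third period: maximize cardinality.* The bound (3) also holds with cardinality in place of weight. After $\lceil k\ln C\rceil$ steps,

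$$|Q|<|Y_k|+\nu/C\le\max(\nu/C,1)+\nu/C.$$

This gives $|Q|<2\nu/C$ if $\nu\ge C$, and $|Q|<2$ otherwise. In either case $Q$ is finished. The period adds at most

$$(k\ln C+1)(1+1/\ln C)\rho\le(\ln C+3)\Phi.$$

The three periods total at most $(\ln C+2\ln\ln C+21)\Phi$. □

## 4. HARDNESS OF APPROXIMATION

**Theorem 4.1.** *Fix $\epsilon>0$.*

1. *For every moderate price $g$, it is NP-hard to approximate $\mathcal{DT}_g$ within $(1-\epsilon)H_g(N)$.*
2. *For every price $g$ and fixed $K\ge2$, it is NP-hard to approximate $K$-$\mathcal{DT}_g$ within $(1-\epsilon)g(K)\ln N$.*

*Both statements hold with weights at most $N^3$.*

We treat the *unrestricted case* (Part 1) and the *bounded case* (Part 2) together. In the bounded case, replace $g$ by $g_K$. In both cases, fix $c\ge1$ with $g(d^2)\le c\,g(d)$ for all $d$. Let $\delta>0$ be a sufficiently small constant, depending on $c$ and $\epsilon$.

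### 4.1 Label Cover and Set Cover

A label cover instance consists of a bipartite graph $(V_1,V_2,E)$, a label set $\Sigma$, and a map $\pi_e:\Sigma\to\Sigma$ for each edge. A pair of labels $(a,a')$ *satisfies* $e=(v,v')$ if $\pi_e(a)=a'$. The *value* is the largest fraction of edges satisfied by a labeling of the vertices. Let $M$ be the size of the instance; it bounds the numbers of vertices, edges and labels.

**Theorem 4.2 ([5], building on [13]).** *For every constant $\sigma$, it is NP-hard to distinguish biregular label cover instances of value $1$ from those of value at most $(\log M)^{-\sigma}$.*

We take $\sigma=2\log c+3$, and refer to these as *yes* and *no* instances. Throughout, $M$ is sufficiently large.

A *literal* is a pair $(v,a)$ of a vertex and a label. Suppose that some literals have been *bought*, and let $L_v$ be the set of labels bought at $v$. An edge is *open* if both literals of some satisfying pair have been bought. Otherwise it is *closed*.

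**Lemma 4.3.** *In a no instance, suppose that $\sum_v\deg(v)|L_v|\le L|E|$, where $L=O((\log M)^{1+\log c})$. Then at most $2\delta|E|$ edges are open.*

*Proof.* At most $\delta|E|$ edges $(v,v')$ have $|L_v|+|L_{v'}|>L/\delta$. Choose a random label from each nonempty list. Every other open edge is satisfied with probability at least $(\delta/L)^2$. These edges therefore form a fraction at most $(L/\delta)^2(\log M)^{-\sigma}=o(1)$. □

We also need the set cover reduction of [6, 12], with a universe much larger than the label cover instance. The Appendix derives this form.

**Lemma 4.4.** *From the label cover instance we can construct, in polynomial time, a set system $(U,\mathcal S)$ and an integer $t\le M$. Writing $n=|U|$, we have $M^{1/\delta}\le n\le M^{O(1)}$ and $|\mathcal S|\le M^2$. A yes instance gives a cover with $t$ sets. For a no instance, every cover has more than $(1-\delta)t\ln n$ sets.*

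We may assume that the system has a fractional cover of size at most $t$. Linear programming tests this condition, and its failure identifies a no instance.

**Lemma 4.5.** *In a no instance, any $j\le(1-\delta)t\ln n$ sets leave at least $n^{1-\delta}e^{-j/t-1}$ elements uncovered.*

*Proof.* The uncovered set $Z$ is nonempty. Because of the fractional cover, some member of $\mathcal S$ covers at least a $1/t$ fraction of any given subset of $U$. Hence $Z$ can be covered greedily by at most $t\ln|Z|+1$ sets. It follows that $j+t\ln|Z|+1>(1-\delta)t\ln n$. □

### 4.2 The Weighted Problem

**Proof of Theorem 4.1.** Let $U=\{1,\ldots,n\}$. Define an index set $I$ and a function $\mathrm{val}$ as follows:

- In the bounded case, $I=\{1,\ldots,K-1\}$ and $\mathrm{val}(i,z)=i$.
- In the unrestricted case, $I=\{1\}$ and $\mathrm{val}(i,z)=z$.

**The table.** Make $B=\lceil2/\delta\rceil$ copies of each edge. Call these *jobs*, and let $J$ be the set of jobs. Give each literal $(v,a)$ its own set of $t\deg(v)$ *tokens*.

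A *cover attribute* is a triple $A=(f,\alpha,S)$. Here $f$ is a job, $\alpha$ is a satisfying pair for its edge, and $S\in\mathcal S$. The *tokens of $A$* are the tokens of the two literals in $\alpha$.

There is one heavy entity $\widehat x$, of weight $N^3$. The other entities have weight $1$. They are all the tuples

$$(A,\tau,i,f',z),$$

where $A$ is a cover attribute, $\tau$ is a token of $A$, $i\in I$, $f'\in J$ and $z\in U$. We say that $A$ *owns* this entity.

The table has three kinds of attributes. All entries not specified below, including every entry of $\widehat x$, are zero.

1. The attribute of a token $\tau$ has value $1$ on the entities whose second component is $\tau$.
2. The cover attribute $A=(f,\alpha,S)$ has value $\mathrm{val}(i,z)$ on each entity $(A,\tau,i,f',z)$ that it owns. On an entity $(A',\tau,i,f',z)$ with $A'\ne A$, it has value $1$ if $f'=f$ and $z\in S$.
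3. Each light entity has a *singleton attribute*, equal to $1$ on that entity alone.

The rows are distinct, and in the bounded case every attribute has at most $K$ values. There are at most $BM^4$ cover attributes, each with at most $2M^2$ tokens. Thus

$$n\le N\le M^8n\le n^{1+8\delta}.$$

**Yes instances.** Fix a labeling that satisfies every edge, and a cover with $t$ sets. Along the path of $\widehat x$, first test the $2t|E|$ tokens of the labeling. Then, for each job, test the $t$ cover attributes given by the labeling and the cover. Omit any test that does not split the current set.

The token tests remove every entity owned by these cover attributes. Thus every node on the path has two branches. Since the chosen sets cover $U$, only $\widehat x$ remains at the end.

Complete the rest of the tree arbitrarily. The light entities contribute at most $N^2g(N)\le N^3$. The total cost is at most

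$$N^3(2t|E|+t|J|+1)\le(1+2\delta)N^3t|J|.\tag{4}$$

**No instances.** We bound the payment of $\widehat x$ in an arbitrary tree. Put

$$P=t|J|g(N)\ln N\le M^3\le n^{3\delta}.$$

If the path of $\widehat x$ has at least $P$ tests, then $\widehat x$ pays at least $t|J|H_g(N)$. Assume from now on that it has fewer.

Declare a literal bought if all its tokens are tested on this path. Then

$$\sum_v\deg(v)|L_v|\le P/t=|E|\,B\,g(N)\ln N.$$

By Proposition 2.1 and Lemma 4.3, the set $J_0$ of jobs with closed edges has size at least $(1-2\delta)|J|$. Call a cover attribute *closed* if its job belongs to $J_0$. Every closed attribute has a token that is never tested on the path.

For $s\ge0$, define

$$u_s=n^{1-\delta}\exp\left(-\frac{s}{t|J_0|}-1\right).$$

Let $s^*$ be the least integer with $u_{s^*}<2P$.

*Claim. For every integer $0\le s<s^*$, the path contains an $(s+1)$-st closed attribute, and its price is at least $g(u_s/2)$.*

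Consider a point of the path at which exactly $s$ closed attributes have been tested. Some job $f'\in J_0$ has had at most $s/|J_0|$ tests. Since $u_s\ge1$, Lemma 4.5 applies. The sets tested for $f'$ leave a set $Z\subseteq U$ uncovered, with $|Z|\ge u_s$.

Let $A$ be any closed attribute not yet tested. One exists: take an attribute of $f'$ whose set meets $Z$. Choose a token $\tau$ of $A$ that is never tested. The entities

$$(A,\tau,i,f',z),\qquad i\in I,\quad z\in Z,$$

have value zero on every token attribute and cover attribute tested so far. Fewer than $P$ of them have been removed by singleton attributes. Hence, for at least $u_s-P\ge u_s/2$ elements $z$, all $|I|$ corresponding entities are still present.

In particular, the path cannot end at this point. If $A$ is tested here, it has $K$ branches in the bounded case, counting the branch of $\widehat x$. In the unrestricted case it has at least $u_s/2$ branches. The claim follows by induction on $s$.

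Since $g$ is nondecreasing, the payment of $\widehat x$ is at least

$$\sum_{s<s^*}g(u_s/2)\ge\int_0^{s^*}g(u_s/2)\,ds\ge t|J_0|\int_P^{u_0/2}g(x)\frac{dx}{x}.$$

We have $P\le n^{3\delta}$, $u_0/2\ge n^{1-2\delta}$ and $N\le n^{1+8\delta}$. The last integral therefore falls short of $H_g(N)$ by at most

$$13\delta\,g(N)\ln N\le26c\delta\,H_g(N).$$

Thus every tree costs at least

$$(1-2\delta)(1-26c\delta)N^3t|J|H_g(N).\tag{5}$$

For small $\delta$, the ratio of (5) to (4) exceeds $(1-\epsilon/2)H_g(N)$. This proves Part 1. Part 2 follows using (2). □

### 4.3 The Uniform Problem

**Theorem 4.6.** *For every price $g$, fixed $K\ge2$ and $\epsilon>0$, it is NP-hard to approximate $K$-$\mathcal{UDT}_g$ within $(1-\epsilon)g(K)$. For every moderate price, it is NP-hard to approximate $\mathcal{UDT}_g$ within $\beta g(N)$, for some $\beta>0$ depending on $g$.*

*Proof.* Keep the two cases and the definitions of $I$ and $\mathrm{val}$. Put $h=\lceil13\log M\rceil$. This time, make $B=\lceil(h+2)/\delta\rceil$ jobs per edge, and give each literal $(v,a)$ only $\deg(v)$ tokens.

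A *job attribute* is a triple $A=(f,\alpha,b)$, where $\alpha$ is a satisfying pair for the job $f$ and $0\le b\le h$. Its tokens are defined as before. There are two kinds of entities:

- *goals* $(f,y)$, with $f\in J$ and $y\in\{0,1\}^h$;
- *decoys* $(A,\tau,i,z)$, with $\tau$ a token of $A$, $i\in I$ and $1\le z\le M^2$.

On a goal $(f,y)$, the attribute $(f,\alpha,b)$ has value $1$ if $b=0$, and $y_b$ otherwise. On its own decoys it has value $\mathrm{val}(i,z)$. Elsewhere it is zero. Add token attributes as before, and singleton attributes for the decoys. There are at most $M^6$ decoys, and $N\le M^{15}$.

In a yes instance, test the $2|E|$ tokens of a satisfying labeling. Split off the jobs one at a time using the attributes $(f,\alpha,0)$ of that labeling. Identify the goals of each job with the corresponding $h$ further attributes. All these tests have price $1$. Any completion of the tree charges the decoys at most $2M^{12}g(N)\le2^h$ in total. The cost is at most

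$$2^h\left(1+\sum_{p=1}^{|J|}(2|E|+p+h)\right)\le\left(\tfrac12+2\delta\right)2^h|J|^2.$$

In a no instance, follow the zero branches from the root. The goals of a job stay on this path until an attribute of that job is first tested. Such a test must occur, because the goals have to be separated. Number the jobs in the order of these first tests.

Put $P=\lceil g(N)|J|\rceil$, and define the bought literals using only the first $P$ tests of the path. By Lemma 4.3, at most $2\delta|J|$ jobs have open edges.

Suppose that the first test $A$ of a job with a closed edge is among these $P$ tests, and that the job is not the last one. Some token $\tau$ of $A$ has not been tested. For at least $M^2-P\ge M$ elements $z$, all decoys $(A,\tau,i,z)$ are still present. The goals of the last job provide a zero branch. Thus this test has price at least $g(M)$.

It follows that every goal of job $p<|J|$ pays at least $(p-2\delta|J|)g(M)$. If the first test of that job is among the first $P$ tests, this follows from the preceding paragraph. Otherwise the goal pays at least $P$. The total cost is therefore at least

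$$\left(\tfrac12-3\delta\right)2^h|J|^2g(M).$$

The gap is $(1-O(\delta))g(M)$. In the bounded case, $g(M)=g(K)$. In the unrestricted case, $g(N)\le g(M^{16})\le c^4g(M)$. □

## 5. RAMSEY NUMBERS AND THE ERDŐS CONJECTURE

Let $r_K$ be the least number of colors needed to color the edges of a complete graph on $K$ vertices without a monochromatic triangle. The purpose of the hardness question in [1] was to prove Erdős's conjecture that $r_K=\Omega(\log K)$, assuming P $\ne$ NP.

The conjecture was disproved in 2026 by a construction of OpenAI; see [16, 19] for extensions. In particular, the theorem of [19] implies that $r_K=O(\log K/\log\log K)$. This is consistent with Theorem 4.1, because the $O(r_K\log N)$ guarantee of [1] counts tests. Our theorem shows that the guarantee has no counterpart for bits.

**Corollary 5.1.** *Let $g$ be the bit price. Unless* P = NP, *there is no constant $\beta$ such that, for every $K$, the $K$-$\mathcal{DT}_g$ problem has a polynomial-time $\beta r_K\ln N$-approximation.*

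*Proof.* Choose $K$ with $\beta r_K<\frac12\log K$, and apply Theorem 4.1. □

## 6. CONCLUSION AND OPEN PROBLEMS

For arbitrary weights and a moderate price, the approximation threshold of entity identification is $H_g(N)$. A single algorithm approaches it for all such prices.

Three questions remain. What is the threshold for uniform weights? Is it still $\Theta(H_g(N))$ for unrestricted tables and fast-growing prices such as $g(d)=d-1$? Finally, we have not resolved the question of [1] on whether its directed Ramsey numbers equal the ordinary ones.

## APPENDIX

### A. PROOF OF LEMMA 4.4

The argument follows Feige [6] and Moshkovitz [12]. It uses the partition systems of [14], in the form used in [6]. For fixed $D\ge2$ and $2\le\ell\le M$, one can construct a set $\Omega$ and $M$ partitions of it, each into $D$ parts, such that:

- no $\ell$ or fewer parts from distinct partitions cover $\Omega$;
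- $|\Omega|\le (D/(D-1))^\ell\,\ell^{O(\log\ell)}\log M$.

The construction takes time polynomial in $M$ and this size bound.

Take $\ell=\lceil qD\ln M\rceil$, where $q\ge1/\delta$ is a constant. By duplicating points if necessary, assume that $|\Omega|\ge M^q$. Assign a different partition to each label.

Let $\mathcal B$ consist of all tuples $(v',e_1,\ldots,e_D)$ in which $v'\in V_2$ and each $e_i$ is an edge at $v'$. Put $U=\mathcal B\times\Omega$ and $t=|V_1|$.

For each literal $(v,a)$ with $v\in V_1$, define a set $S_{v,a}$. In the copy of $\Omega$ belonging to a tuple, it contains part $i$ of the partition of $\pi_{e_i}(a)$, for every $i$ such that $e_i$ is incident to $v$.

The size bounds in the lemma hold, since $|\mathcal B|\le M^{D+1}$. Choosing first $D$ and then $q$ sufficiently large also gives

$$\ln n\le(D+1)\ln M+\frac{\ell}{D-1}+o(\ell)\le(1+\delta/2)\frac{\ell}{D}.$$

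In a yes instance, the $t$ sets of a satisfying labeling provide all parts of one partition in each copy of $\Omega$. They cover $U$.

Conversely, suppose that there is a cover with at most $(1-\delta)t\ln n\le(1-\delta/2)t\ell/D$ sets. It gives each vertex of $V_1$ a list of labels. By biregularity, the $D$ lists belonging to a random tuple have expected total size at most $(1-\delta/2)\ell$. Their total size is therefore at most $\ell$ with probability at least $\delta/2$.

For such a tuple, the cover must use two different parts of one partition. Hence two different positions have listed labels with the same projection. For some fixed pair of positions, with probability at least $\delta/(2D^2)$, both lists have size at most $\ell$ and contain such labels.

Choose two independent random labelings of $V_1$ from the lists. Use the first to label $V_1$. Label each vertex of $V_2$ by projecting the second along a random incident edge. The expected fraction of satisfied edges is at least

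$$\frac{\delta}{2D^2\ell^2}=\Omega\bigl((\log M)^{-2}\bigr).$$

Since $\sigma\ge3$, this cannot happen in a no instance. □
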